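# A Policy-Free Proof of the Finite-Sample Bound for Aggregated Optimistic Planning Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The ASOP algorithm of Kedenburg, Fonteneau and Munos plans in a Markov decision process by merging independently sampled look-ahead trees. Its finite-sample guarantee was obtained by uniform convergence over policies. We give a proof in which no policy appears. An induction along the algorithm's own recursion compares each aggregated action value with the frequency of heads in independent coin tosses, and Markov's inequality finishes the argument. We recover the published constants and obtain a better rate at no extra cost. We also clarify the unit of the per-tree budget. The published bound holds for every discount factor if the budget counts node expansions. If it counts simulator calls, the bound holds for discount factors of at least $4/5$, but is false in general.

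## 1 Introduction

An online planner spends a limited simulation budget around the current state and then commits to an action. ASOP [1] divides this budget among $m$ trees, each exploring one random realization of the environment, and applies a Bellman recursion to the resulting forest. Theorem 1 of [1] says how many trees, and how large a budget per tree, make the recommended action $\epsilon$-optimal with high probability.

The proof in [1] first recasts the recursion as a maximization over policies. It attaches several truncated and untruncated values to each policy, counts the policies, bounds their estimation errors uniformly, and splits the regret into seven terms.

We work directly with the recursion. The observation behind the proof is that the moment generating function of a coin is *affine* in its bias, so it commutes with the expectation in the Bellman equation. An exponential moment bound of this form passes through the averaging step, and loses only a factor equal to the number of actions at the maximization step. This single induction replaces the reformulation, the policy count, the uniform bound and the regret decomposition.

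One correction to the statement is needed. The introduction of [1] measures the per-tree budget in node expansions, while its pseudo-code counts simulator calls. The exploration depth used in its proof is guaranteed only in the first unit, and in that unit we prove the theorem in full. In the second unit the theorem is false as printed. We prove it there unchanged for $\gamma\ge 4/5$, and for all $\gamma$ once the budget is multiplied by the number of actions. A factor of this order cannot be avoided.

Section 2 reviews earlier work. Sections 3 and 4 recall the setting and the algorithm. The whole proof is in section 5, and section 6 concludes. The counterexample is given in the appendix.

## 2 Related work

The analysis in [1] follows the pattern of the trajectory tree method of Kearns, Mansour and Ng [2], in which all policies are evaluated on one collection of sampled trees. Kalyanakrishnan, Shah and Guguloth [3] use the same pattern for certainty-equivalence planning. We know of no proof of the ASOP theorem other than the original one, from which we keep only the elementary node count in Lemma 1.

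Induction over the depth of a look-ahead tree is familiar from sparse sampling [4]. The closest precedent for our method is the analysis of TrailBlazer by Grill, Valko and Munos [5]. For a different, adaptive algorithm, they propagate a sub-Gaussian moment bound up the tree, conditionally on a high-probability event. We propagate an unconditional Bernoulli bound. The comparison of a bounded variable with a coin is due to Hoeffding [6], and bounding the exponential of a maximum by a sum is a standard device. Our contribution is to combine these tools so that they apply directly to ASOP. No result from these papers is assumed.

## 3 Formalization

Consider a Markov decision process (MDP) with a finite action set $\mathcal A$ of size $A\ge2$, transition probabilities $p(s'|s,a)$, deterministic rewards $r(s,a,s')\in[0,1]$, and discount factor $\gamma\in(0,1)$. Let $K\ge 2$ be an upper bound on the number of successors of any state-action pair. The planner has a simulator which returns a fresh sample from $p(\cdot|s,a)$ at each call.

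Write $v^*$ and $Q^*$ for the optimal value and action-value functions. Their rescaled versions $v:=(1-\gamma)v^*$ and $q:=(1-\gamma)Q^*$ take values in $[0,1]$ and satisfy

$$q(s,a)=\sum_{s'}p(s'|s,a)\big[(1-\gamma)r(s,a,s')+\gamma v(s')\big],\qquad v(s)=\max_a q(s,a). \tag{1}$$

A *realization* rooted at $s$ is an infinite random tree whose nodes are labelled by states, with $s$ at the root. Each node has one child per action, labelled by a fresh call to the simulator.

## 4 Algorithm

### 4.1 Growing one tree: SOP

To *expand* a leaf is to sample one child for each action in turn, which takes $A$ simulator calls. SOP starts from a single node labelled by the initial state $s_0$. Each iteration expands a leaf of minimal depth and at most one other leaf. The other leaf is chosen by an optimistic rule whose form does not matter here. SOP stops as soon as its budget $n$ is used up.

No edge is sampled twice. We may therefore draw a realization in advance and regard SOP as uncovering a finite part of it.

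### 4.2 Merging the trees: ASOP

Let $F$ be a forest of finite trees rooted at $s$, and let $a$ be an action. Suppose that $N$ of the roots have an $a$-child. Sort the subtrees at these children into nonempty groups $F_{s'}$ according to their root label $s'$, and let $N_{s'}$ be the number of trees in $F_{s'}$. Define

$$\hat Q(F,a)=\sum_{s'}\frac{N_{s'}}{N}\big[r(s,a,s')+\gamma\hat V(F_{s'})\big],\qquad \hat V(F)=\max_a\hat Q(F,a), \tag{2}$$

with $\hat Q(F,a)=0$ if $N=0$. These values lie in $[0,1/(1-\gamma)]$. ASOP builds $F$ from $m$ independent runs of SOP and returns an action $\hat a$ maximizing $\hat Q(F,\cdot)$.

## 5 Finite-sample analysis

The quantity to be bounded is the simple regret $\mathcal R:=v^*(s_0)-Q^*(s_0,\hat a)$. Call a tree *complete to depth $d$* if each of its nodes of depth less than $d$ has all $A$ children.

**Lemma 1.** *With a budget of at least $2\frac{A^d-1}{A-1}$ expansions, or $A$ times as many simulator calls, SOP returns a tree that is complete to depth $d$.*

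*Proof.* A realization has $\frac{A^d-1}{A-1}$ nodes of depth less than $d$. Until all of them are expanded, each iteration expands at least one of them, and it costs at most two expansions. $\square$

For a forest $F$ of $N$ trees rooted at $s$ and complete to depth $d$, we rescale (2) and cut it off at depth $d$, where we insert the true values. That is, $V_0(F):=v(s)$ and, for $d\ge1$,

$$Q_d(F,a):=\sum_{s'}\frac{N_{s'}}{N}\big[(1-\gamma)r(s,a,s')+\gamma V_{d-1}(F_{s'})\big],\qquad V_d(F):=\max_aQ_d(F,a).$$

At the cut, $(1-\gamma)\hat V$ and $V_0$ both lie in $[0,1]$. Above the cut the two recursions are the same, and each level contracts differences by $\gamma$. Hence

$$\big|(1-\gamma)\hat Q(F,a)-Q_d(F,a)\big|\le\gamma^d. \tag{3}$$

Let $\varphi_\lambda(x):=1-x+xe^\lambda$ be the moment generating function of a coin with bias $x\in[0,1]$. For every real $\lambda$,

$$e^{\lambda x}\le\varphi_\lambda(x)\le e^{\lambda x+\lambda^2/8}. \tag{4}$$

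The first inequality is convexity of the exponential. For the second, the function $\lambda\mapsto\log\varphi_\lambda(x)$ has value $0$ and slope $x$ at the origin, and its second derivative is $u(1-u)\le\frac14$, where $u=xe^\lambda/\varphi_\lambda(x)$.

**Lemma 2.** *Let $F$ consist of $N$ independent realizations rooted at $s$, and let $\lambda\in\mathbb R$. Put $C=A$ if $\lambda>0$ and $C=1$ otherwise, and put $w_d=\sum_{0\le j<d}(\gamma K)^j$. Then*

$$\mathbb E\,e^{\lambda NV_d(F)}\le C^{w_d}\,\varphi_\lambda(v(s))^N\qquad(d\ge0), \tag{5}$$

$$\mathbb E\,e^{\lambda NQ_d(F,a)}\le C^{w_d-1}\,\varphi_\lambda(q(s,a))^N\qquad(d\ge1,\ a\in\mathcal A). \tag{6}$$

*Proof.* Write $\varphi=\varphi_\lambda$. By (4), the weighted AM–GM inequality and the fact that $\varphi$ is affine,

$$e^{\lambda(1-\gamma)x}\varphi(y)^\gamma\le\varphi(x)^{1-\gamma}\varphi(y)^\gamma\le\varphi\big((1-\gamma)x+\gamma y\big)\qquad(x,y\in[0,1]). \tag{7}$$

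For $d=0$, (5) follows from (4). Let $d\ge1$, and assume (5) at depth $d-1$ for all $s$ and $N$.

*Averaging.* Condition on the labels $s'_1,\dots,s'_N$ of the roots' $a$-children. The groups $F_{s'}$ are then independent forests of independent realizations, and there are at most $K$ of them. Apply Jensen's inequality $\mathbb E Z^\gamma\le(\mathbb EZ)^\gamma$ and the induction hypothesis to $Z=e^{\lambda N_{s'}V_{d-1}(F_{s'})}$ in each group. This gives

$$\mathbb E\big[e^{\lambda NQ_d(F,a)}\,\big|\,s'_1,\dots,s'_N\big]\le C^{\gamma Kw_{d-1}}\prod_{i=1}^N e^{\lambda(1-\gamma)r(s,a,s'_i)}\,\varphi(v(s'_i))^\gamma .$$

The $N$ factors are independent. By (7) and (1), each has mean at most $\varphi(q(s,a))$, because $\varphi$ is affine. Since $\gamma Kw_{d-1}=w_d-1$, we obtain (6).

*Maximizing.* If $\lambda>0$, then $e^{\lambda NV_d(F)}\le\sum_ae^{\lambda NQ_d(F,a)}$ and $\varphi(q(s,a))\le\varphi(v(s))$ for every $a$. If $\lambda\le0$, then $e^{\lambda NV_d(F)}\le e^{\lambda NQ_d(F,a)}$ for an action $a$ with $q(s,a)=v(s)$. In both cases (6) implies (5). $\square$

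We can now prove the theorem. Given $\epsilon\in(0,1)$, put $\eta:=\epsilon(1-\gamma)$ and define the real number $h>0$ by $\gamma^h=\eta/4$. For $z>0$ we have $z^h=[\frac\epsilon4(1-\gamma)]^{-\log z/\log(1/\gamma)}$, so the two conditions below are exactly those of [1, Theorem 1].

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$, and suppose that*

$$m\ge\frac{8}{\eta^2}\left(\frac{K^{h+1}}{K-1}\log A+\log\frac4\delta\right),\qquad n\ge\frac{2A^{h+1}}{A-1}. \tag{8}$$

*Then $\mathbb P(\mathcal R<\epsilon)\ge1-\delta$ in each of the following cases:*

*(a) $n$ counts node expansions, and $\gamma\in(0,1)$ is arbitrary;*

*(b) $n$ counts simulator calls, and $\gamma\ge4/5$.*

*Proof.* Take $d=\lfloor h\rfloor+1$ in case (a) and $d=\lfloor h\rfloor$ in case (b). By Lemma 1, all trees are complete to depth $d$. We have $\gamma^d\le\eta/4$ in case (a) and $\gamma^d\le\eta/(4\gamma)$ in case (b). In both cases $\gamma^d\le5\eta/16$, and in particular $d\geq 1$. Since $Q_d$ reads only the first $d$ levels, it takes the same value on the ASOP forest $F$ as on the $m$ underlying realizations, so Lemma 2 applies.

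Let $a^*$ be optimal at $s_0$, and let $a$ be an action with regret at least $\epsilon$, so that $q(s_0,a^*)-q(s_0,a)\ge\eta$. By (3), ASOP can return $a$ only if

$$Q_d(F,a)-Q_d(F,a^*)\ge-2\gamma^d\ge-\tfrac58\eta .$$

The two terms on the left depend on disjoint branches of the realizations, so they are independent. Markov's inequality, (6) with $\lambda=\pm\eta$, and (4) give

$$\begin{aligned}
\mathbb P(\hat a=a)&\le e^{5m\eta^2/8}\;\mathbb E\,e^{\eta mQ_d(F,a)}\;\mathbb E\,e^{-\eta mQ_d(F,a^*)}\\
&\le A^{w_d-1}\exp\!\Big(m\eta^2\big(\tfrac58-1+\tfrac14\big)\Big)=A^{w_d-1}e^{-m\eta^2/8}.
\end{aligned}$$

Summing over the fewer than $A$ such actions yields

$$\mathbb P(\mathcal R\ge\epsilon)\le A^{w_d}e^{-m\eta^2/8}. \tag{9}$$

Finally, $w_d\le K^d/(K-1)\le K^{h+1}/(K-1)$, so by (8) the right-hand side is at most $\delta/4$. $\square$

**Remark 1.** *By Lemma 1, the proof of (a) also applies, for every $\gamma$, to any budget of at least $2A^{h+2}/(A-1)$ simulator calls. All it needs from the budget is completeness to depth $\lfloor h\rfloor+1$, which is also the property used in [1].*

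**Remark 2.** *Inequality (9) is stronger than the theorem, since it shows that $m\ge8\eta^{-2}(w_d\log A+\log(1/\delta))$ trees suffice. Counting policies produces $\sum_{j<d}K^j$ where we have $\sum_{j<d}(\gamma K)^j$. If $\gamma K>1$ and all parameters other than $\epsilon$ are fixed, the sufficient total budget $nm$ is of order $\epsilon^{-1-\log(KA)/\log(1/\gamma)}$. This saves a factor $1/\epsilon$ over [1, Remark 1]. For TrailBlazer, a different algorithm, the worst-case exponent $\max\{2,\log(KA)/\log(1/\gamma)\}+o(1)$ is reported in [5].*

**Remark 3.** *The proof in [1] identifies the output of (2) with a maximizer of the policy values averaged over the trees. The two objectives can differ when the trees have different shapes, because (2) divides by the number of trees that contain a given edge. Inequality (3) is unaffected by anything below depth $d$, so Theorem 1 holds under either convention.*

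## 6 Conclusion

The guarantee for ASOP follows from a node count, one induction on exponential moments, and Markov's inequality. Keeping the Bellman recursion removes all reasoning about policies and lets the discount factor reduce the required number of trees. Like the original analysis, ours uses only the uniform part of the exploration and does not quantify the benefit of optimism. We have not optimized the threshold $4/5$ in case (b).

## Appendix: Counterexample when the budget counts simulator calls

Take an MDP with a single state, so that $K=2$ is a valid bound. Let the actions be $a_1,\dots,a_A$, listed in the order in which SOP samples them. Give $a_A$ reward $1$ and every other action reward $1/2$.

With a budget of $1\le n<A$ calls, no tree contains an edge for $a_A$. Thus $\hat Q(F,a_A)=0$ while $\hat Q(F,a_1)=1/2$. For every $m$, ASOP returns a suboptimal action and $\mathcal R=1/2$ with probability one.

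Now let $A=9$, $\gamma=1/100$ and $\epsilon=40/99<1/2$. Then $\eta/4=1/10$ and $h=1/2$, so the condition on $n$ in (8) reads $n\ge27/4$. It is met by $n=7<A$, and yet $\mathbb P(\mathcal R<\epsilon)=0$. Some restriction on $\gamma$ in case (b) is therefore necessary.

More generally, fix $A$ and $\epsilon=1/2$, and let $\gamma\to0$. Then $h\to0$ and the bound on $n$ in (8) tends to $2A/(A-1)$, whereas at least $A$ calls are needed. A correction factor valid for all $\gamma$ must therefore be at least $(A-1)/2$ when the corrected bound is used as the budget, up to rounding. The factor $A$ in Remark 1 is thus of the right order.
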